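# Computing the Most Probable String Is NP-Hard with Four States and Two Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consensus (most probable) string of a probabilistic finite automaton can be computed in time polynomial in the size of the automaton and in the inverse of its probability $p$. We show that, unless P = NP, the dependence on $1/p$ cannot be removed even for very small automata. When probabilities are written in binary, it is NP-hard to decide whether an automaton with four states and two letters has a string more probable than the empty one. Under the Exponential Time Hypothesis, no algorithm does so in time $2^{o(\sqrt{\log(1/p)})}$ times a polynomial in the size. Computing the rank of the Viterbi string is #P-hard for the same automata.

We also consider finding, in compressed form, a string whose probability is within $2^{-k}$ of the optimum, with $k$ given in unary. This is NP-hard with four states and two letters. It takes polynomial time with two states, and with one letter and any fixed number of states. The case of three states remains open.

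## 1 Introduction

Decoding with a probabilistic finite automaton (PFA) means choosing one string among those it generates. The natural choice is the most probable one, called the consensus string. Since the probability of a string is a sum over paths, the Viterbi algorithm, which finds the best single path, may return a different string.

The consensus string problem is NP-hard [Goodman, 1998, Casacuberta and de la Higuera, 2000, Sima'an, 2002, Lyngsø and Pedersen, 2002]. In these reductions the number of states grows with the formula or graph being encoded. Exact search is nevertheless often feasible. De la Higuera and Oncina [2013] proved that a string of probability $p$ in an $n$-state PFA has length at most $(n+1)^2/p$. They deduced an algorithm polynomial in $n$, in the size of the alphabet and in $1/p_{\rm opt}$, where $p_{\rm opt}$ is the probability of the consensus string. Gorman and Allauzen [2024] give a practical A* search for acyclic automata.

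These results leave room for a large improvement. With few states, there might be an algorithm polynomial in the size of the input, however small $p_{\rm opt}$ is. The reductions above do not exclude this for any fixed number of states. We exclude it for four.

Hardness with a fixed number of states is known for *accepting* (Rabin) automata, which do not define a distribution over strings. Their emptiness problem is undecidable with seven states [Rote, 2024]. Closest to our work, Bell and Semukhin [2023] prove it NP-hard for two fixed commuting matrices of dimension 37. They square a quadratic Diophantine equation of Manders and Adleman [1978], a device also used for integer programming in the plane (see Del Pia et al. [2016]). We use that device too.

Their construction does not transfer directly to generating automata. Rescaling an accepting automaton multiplies the weight of $w$ by a factor exponentially small in $|w|$, which spoils the comparison between strings of different lengths. Our construction uses this decay. Two decay rates balance along a curve in the plane of exponents, and we make the probability constant along that curve up to fifth order. The best string then depends on whether a short arc of the curve contains an integer point.

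This paper has three results. The first (Section 3) is the lower bound for four states and two letters, with its consequences for the Viterbi approximation. The second (Section 4.1) is a polynomial algorithm, at any requested precision, for one letter and a fixed number of states. The third (Section 4.2) is such an algorithm for two states and any alphabet.

## 2 Definitions and notations

### 2.1 Strings and matrices

We write $\Sigma$ for the alphabet, $\lambda$ for the empty string and $|w|$ for the length of $w$. The norm $\|A\|$ of a matrix is its largest absolute row sum. It is submultiplicative.

### 2.2 Probabilistic finite automata

**Definition 1.** A PFA with $n$ states consists of a row vector $S$, a column vector $F$ and an $n\times n$ matrix $M_c$ for each $c\in\Sigma$. All entries are nonnegative, and
$$S\mathbf 1=1,\qquad F+\sum_{c\in\Sigma}M_c\mathbf 1=\mathbf 1 .$$
For $w=c_1\cdots c_r$ we put $M_w=M_{c_1}\cdots M_{c_r}$ and $Pr(w)=SM_wF$.

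This is the $\lambda$-free model of de la Higuera and Oncina [2013]. Entries are rationals written in binary, the *size* of a PFA is its number of bits, and time is counted in bit operations. A *Viterbi string* is the label of a most probable path, initial and final probabilities included. The *rank* of $w$ is one plus the number of strings more probable than $w$.

**Property 1** [de la Higuera and Oncina, 2013]**.** *Every string satisfies $|w|\cdot Pr(w)\le (n+1)^2$.*

A bound linear in $n$ follows from Norris et al. [2014, Proposition 1.1], but we do not need it.

### 2.3 The problem

The consensus string can be exponentially long. We therefore allow a string to be output as a concatenation of powers $v^x$, with $x$ in binary.

**Name:** Consensus string at a given precision (PCS)
**Instance:** A PFA, an integer $k$ in unary
**Question:** Find $w$ such that $Pr(w)\ge p_{\rm opt}-2^{-k}$.

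### 2.4 Associated decision problem

Our lower bound holds for a question with a one-bit answer, so it does not depend on the output format.

**Name:** Nonempty consensus (NEC)
**Instance:** A PFA
**Question:** Is there a string $w$ with $Pr(w)>Pr(\lambda)$?

We reduce from Subset Sum. An instance consists of positive integers $c_1,\dots,c_N$ with sum $W$, and a target $T$ with $1\le T\le W$. A *solution* is a set $I$ of indices with $\sum_{i\in I}c_i=T$. Deciding whether a solution exists is NP-complete, and counting solutions is #P-complete.

## 3 Four states are hard

**Proposition 1.** *From an instance of Subset Sum one can build, in polynomial time, a PFA with four states over $\{a,b\}$ with the following properties, where $p=Pr(\lambda)$.*

1. *The number of strings of probability at least $p+p^2$ equals the number of solutions. Every other nonempty string has probability at most $p-p^2$.*
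2. *The only Viterbi string is $\lambda$.*
3. *The size of the PFA and $\log(1/p)$ are both $O(N\log(2NW))$.*

*The only cycles of the PFA are self-loops labelled $a$.*

**Corollary 1.** *For PFA with four states and two letters, NEC and PCS are NP-hard. Deciding whether the Viterbi string is a consensus string is coNP-hard, and computing its rank is #P-hard.*

For PCS, choose $k$ with $2^{-k}<p^2$. The answer is then nonempty exactly when a solution exists. The other statements follow directly from items 1 and 2.

**Corollary 2.** *Under the Exponential Time Hypothesis, no algorithm solves NEC for four states and two letters in time $2^{o(\sqrt{\log(1/p_{\rm opt})})}\cdot\mathrm{size}^{O(1)}$.*

Indeed, the hypothesis excludes time $2^{o(r)}$ for 3-SAT with $r$ clauses [Impagliazzo et al., 2001]. The textbook reduction to Subset Sum has $N=O(r)$ and $\log W=O(r)$. Item 3 then gives $\log(1/p_{\rm opt})=O(r^2)$.

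The proof of Proposition 1 uses two lemmas. We state them now and prove them in Section 3.4.

### 3.1 A parabola and a ridge

The first lemma is a counting form of the reduction of Manders and Adleman [1978], with the parameter sizes we need.

**Lemma 1.** *From an instance of Subset Sum one can compute, in polynomial time, integers $m,B,C,X$ such that, with $P(x)=x^2-Bx+C$,*
$$0\le X<m,\qquad m^7\le B<m^7+m,\qquad 0\le P(X)<m,$$
*and the number of $x\in\{0,\dots,X\}$ with $m\mid P(x)$ equals the number of solutions. Moreover $\log m=O(N\log(2NW))$, and $m$ can be made larger than any prescribed constant.*

For the second lemma, let
$$\rho=\frac29,\qquad \varphi(z)=\frac{z^\rho-\rho z}{1-\rho}\quad(z>0).$$
This function increases up to $z=1$ and then decreases, with $\varphi(1)=1$ and $\varphi''(1)=-\rho$. Hence
$$\varphi(e^\theta)\le1-\Omega(\min(\theta^2,1)),\qquad\text{and}\qquad \varphi(e^\theta)=1-O(\theta^2)\ \text{ for }|\theta|\le1. \tag{1}$$

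For small $\gamma\ge0$ put
$$\omega=\frac{\rho(2-\rho)}{3\rho-2\gamma},\qquad \sigma=\frac\gamma2+\frac34(2-\rho+\omega),\qquad\kappa=\sigma-\omega-1,$$
and let $\alpha<\beta$ be the roots of $z^2-\sigma z+\omega$. Define
$$g(s)=g_3e^{-\alpha s}+g_4e^{-\beta s},\qquad h(s)=h_2e^{-\gamma s}+h_3e^{-\alpha s}-h_4e^{-\beta s}$$
by the conditions
$$g(0)=1,\quad g'(0)=-1,\qquad h(0)=1,\quad h'(0)=0,\quad h''(0)=-\rho .$$
At $\gamma=0$ the values are:

| $\alpha$ | $\beta$ | $\kappa$ | $g_3$ | $g_4$ | $h_2$ | $h_3$ | $h_4$ |
|---|---|---|---|---|---|---|---|
| 4/9 | 4/3 | 5/27 | 3/8 | 5/8 | 5/8 | 9/16 | 3/16 |

The rates $0,4/9,4/3$ are distinct. All these quantities are therefore smooth in $\gamma$ near $0$, and they stay positive.

**Lemma 2.** *Uniformly for small $\gamma\geq 0$ and small $|s|$,*
$$h(s)=\varphi(g(s))+O(|s|^5),\qquad \log g(s)=-s+\frac\kappa2s^2+O(|s|^3).$$
*Both $g$ and $h$ are decreasing on $[0,\infty)$.*

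### 3.2 The automaton

Take $m,B,C,X$ from Lemma 1. All constants in asymptotic notation below are absolute, and $m$ is taken large enough.

We have $P(X)\ge0$ and $P(X+\frac12)=P(X)+X+\frac14-\frac B2<0$. So the smaller root $x_0$ of $P$ lies in $[X,X+\frac12)$. With $\Delta=B-2x_0=\Theta(m^7)$,
$$P(x)=(x-x_0)^2-\Delta(x-x_0).$$

Fix $\gamma=m/\Delta$. This determines $\alpha,\beta,\kappa,g$ and $h$. Then put
$$\varepsilon=\frac2{\kappa\Delta}=\Theta(m^{-7}),\qquad \eta=\gamma\varepsilon=\frac{\kappa\varepsilon^2m}2=\Theta(m^{-13}),\qquad\tau=1-m^{-29},$$
$$\ell_1=e^{-\rho\eta},\qquad\ell_2=e^{-\eta},\qquad\ell_3=e^{-\alpha\varepsilon},\qquad\ell_4=e^{-\beta\varepsilon}.$$
Note that $1>\ell_1>\ell_2>\ell_3>\ell_4$.

For an integer $x\geq 0$ let $s_x=\varepsilon(x-x_0)$. Then
$$g(s_x)=G_3\ell_3^x+G_4\ell_4^x,\qquad h(s_x)=H_2\ell_2^x+H_3\ell_3^x-H_4\ell_4^x,$$
where $G_3=g_3e^{\alpha\varepsilon x_0}$, and similarly for the other coefficients. Since $\gamma$ and $\varepsilon x_0$ tend to $0$, the $G_i$ and $H_i$ tend to the values of $g_i$ and $h_i$ in the table.

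We first define an automaton with nonnegative real weights, and make it a rational PFA afterwards. Let $S=(1,0,0,0)$, $F=(\tau,\ H_2-H_4,\ 1,\ 1)^{\mathsf T}$, and
$$M_a=\begin{pmatrix}\ell_1&\frac8{21}(\ell_1-\ell_2)&0&0\\0&\ell_2&0&H_4(\ell_2-\ell_4)\\0&0&\ell_3&0\\0&0&0&\ell_4\end{pmatrix},\qquad
M_b=\begin{pmatrix}0&1&H_3&0\\0&0&\frac34G_3&\frac34G_4\\0&0&0&0\\0&0&0&0\end{pmatrix}.$$
Every nonzero weight lies between $\Omega(m^{-13})$ and $1$. Write $V(w)=SM_wF$, so that $V(\lambda)=\tau$.

Call a string *good* if it is $a^yba^x$ with $0\le x\le X$ and $P(x)=my$. As $P\ge0$ on $[0,X]$, Lemma 1 shows that there are as many good strings as solutions.

### 3.3 Proof of Proposition 1

We first show that
$$V(w)=1+O(m^{-30})\ \text{ if $w$ is good},\qquad V(w)\le1-\Omega(m^{-28})\ \text{ if $w\neq\lambda$ is not good}. \tag{2}$$

Put $t=\eta y$ and $\psi(t)=\frac27(e^{-\rho t}-e^{-t})\ge0$. Since $\rho/(1-\rho)=2/7$, we have for all $z>0$
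$$\varphi(ze^{-t})=e^{-\rho t}\varphi(z)+\psi(t)\,z. \tag{3}$$
In particular $e^{-\rho t}+\psi(t)=\varphi(e^{-t})\le1$.

**Strings with one $b$.** By induction on $y$ and $x$,
$$SM_a^y=\big(e^{-\rho t},\ \tfrac43\psi(t),\ 0,\ *\big),\qquad M_a^xF=\big(*,\ H_2\ell_2^x-H_4\ell_4^x,\ \ell_3^x,\ \ell_4^x\big)^{\mathsf T}.$$
The starred entries meet a zero row and a zero column of $M_b$. Therefore
$$V(a^yba^x)=e^{-\rho t}h(s_x)+\psi(t)\,g(s_x). \tag{4}$$

Suppose $x>X$. Then $s_x\ge\varepsilon/2$, and by monotonicity both $g(s_x)$ and $h(s_x)$ are at most $1-\Omega(\varepsilon^2)$. By (4), $V(a^yba^x)\le1-\Omega(m^{-14})$.

Suppose $0\le x\le X$. Then $|s_x|=O(m^{-6})$. By (3), (4) and Lemma 2, uniformly in $y\ge0$,
$$V(a^yba^x)=\varphi(e^\theta)+O(m^{-30}),\qquad\text{where }\theta=\log g(s_x)-\eta y .$$
The choice of $\varepsilon$ gives $-s_x+\frac\kappa2s_x^2=\frac{\kappa\varepsilon^2}2P(x)$. With the choice of $\eta$, this yields
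$$\theta=\frac{\kappa\varepsilon^2}{2}\big(P(x)-my\big)+O(m^{-18}).$$
If the string is good, then $\theta=O(m^{-18})$. If not, $P(x)-my$ is a nonzero integer, so $|\theta|=\Omega(m^{-14})$. In both cases (1) gives (2).

**Strings with no $b$.** Let $y\geq1$. We split the paths of $a^y$ according to when they leave state 1, and bound the second entry of $M_a^xF$ by $H_2\ell_2^x$. This gives
$$V(a^y)\le\tau e^{-\rho t}+\tfrac43H_2\,\psi(t).$$
Since $\frac43H_2\to\frac56$, this is at most $\varphi(e^{-t})\le1-\Omega(\eta^2)=1-\Omega(m^{-26})$.

**Strings with several $b$.** No path reads three $b$. A path that reads two takes the first from state 1 to state 2, and the second from state 2 to state 3 or 4. All its other steps are loops. The total weight is thus at most $\frac34(G_3+G_4)$, which tends to $\frac34$. This proves (2).

**Rounding.** Keep $\tau$ and the weights $0$ and $1$. Replace every other weight $v$ by a rational in $[(1-m^{-70})v,\ v]$ with $O(\log m)$ bits. This takes polynomial time, since the weights are given by a fixed number of arithmetic operations, square roots and exponentials.

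A path has at most two steps that are not loops. A string of length $r$ therefore has $O((r+1)^2)$ paths, each of weight $O(\ell_1^r)$. Rounding changes its weight by at most
$$m^{-70}\cdot O\big((r+1)^3\ell_1^r\big)=O(m^{-70}\eta^{-3})=O(m^{-31}).$$
So (2) still holds. From now on all symbols refer to the rounded weights.

**Normalisation.** We apply weight pushing [Mohri, 2009]. The vector $Z=\sum_wM_wF$ is the solution of the triangular system $Z=F+(M_a+M_b)Z$. Solving from the last row upwards gives
$$Z_3,Z_4=\Theta(m^7),\qquad Z_2=\Theta(m^{20}),\qquad Z_1=\Theta(m^{33}).$$
Replace $M_c(q,q')$ by $M_c(q,q')Z_{q'}/Z_q$ and $F(q)$ by $F(q)/Z_q$. The result is a PFA of size $O(\log m)$ whose string probabilities sum to 1. The probability of each path is its former weight divided by $Z_1$.

Thus $p=\tau/Z_1=\Theta(m^{-33})$, which proves item 3. By (2), good strings have probability at least $(1+\Omega(m^{-29}))p$. The other nonempty strings have probability at most $(1-\Omega(m^{-28}))p$. This proves item 1.

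For item 2, consider the weights before normalisation. The empty path has weight $\tau$, and a longer path that stays in state 1 has smaller weight. A path that leaves state 1 contains one of the following factors: an off-diagonal entry of $M_a$, $H_3$, $H_2-H_4$, $\frac34G_3$ or $\frac34G_4$. Each of them is below $0.6$. □

### 3.4 Proofs of the lemmas

*Proof of Lemma 1.* Let $K$ be the larger of $16NW$ and the prescribed constant. Let $m_i$ be the least power of the $i$-th prime that is at least $K$, and let $m=\prod_im_i$. Then $\log m=O(N\log(2NW))$.

Among $\lceil m_ic_i/(2W)\rceil$ and the next integer, choose one, $n_i$, that is coprime to $m_i$. For $I\subseteq\{1,\dots,N\}$ put $u_I=\sum_{i\in I}n_im/m_i$. Then
$$0\le\frac{u_I}m-\frac1{2W}\sum_{i\in I}c_i\le\frac{2N}K\le\frac1{8W}.$$
So $0\le u_I<m$, and $I$ is a solution exactly when
$$U\le u_I\le U',\qquad\text{where }U=\Big\lceil\frac{mT}{2W}\Big\rceil,\quad U'=\Big\lfloor\frac{m(2T+1)}{4W}\Big\rfloor.$$
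Note that $0\le U\le U'<m$.

Let $H=u_{\{1,\dots,N\}}$. Modulo $m_i$, the number $H$ is a unit, and $u_I$ equals $H$ if $i\in I$ and $0$ otherwise. Since $m_i$ is a prime power, $u(u-H)\equiv0\pmod{m_i}$ forces $u\equiv0$ or $u\equiv H$. By the Chinese remainder theorem, the $u_I$ are distinct and are exactly the roots of $u(u-H)$ modulo $m$ in $[0,m)$.

Put $X=U'-U$. Choose $B\equiv H-2U\pmod m$ in $[m^7,m^7+m)$. Choose $C\equiv U(U-H)\pmod m$ so that $0\le P(X)<m$. Then $P(x)\equiv(x+U)(x+U-H)\pmod m$, and the lemma follows. □

*Proof of Lemma 2.* Let $D=d/ds$ and $L=D^2+\sigma D+\omega$. Then $Lg=0$ and $(D+\gamma)Lh=0$. The function $u=g'/g$ satisfies
$$u(0)=-1,\qquad u'=-(u^2+\sigma u+\omega).$$
Hence $u'(0)=\kappa$, which gives the expansion of $\log g$.

From $Lg=0$ we obtain $L(g^\rho)=(1-\rho)g^\rho(\omega-\rho u^2)$, and so $L(\varphi\circ g)=g^\rho(\omega-\rho u^2)$. Differentiating once more gives $(D+\gamma)L(\varphi\circ g)=g^\rho R(u)$, where
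$$R(u)=\rho(2-\rho)u^3+\rho(2\sigma-\gamma)u^2+3\rho\omega u+\gamma\omega .$$
Substituting $2\sigma-\gamma=\frac32(2-\rho+\omega)$, we find
$$R'(-1)=0,\qquad R(-1)=\tfrac12\big(\rho(2-\rho)-(3\rho-2\gamma)\omega\big)=0 .$$

Thus $E=h-\varphi\circ g$ satisfies $(D+\gamma)LE=O(s^2)$. The conditions defining $h$ say that $E(0)=E'(0)=E''(0)=0$. Since $(D+\gamma)L$ is monic of order three, also $E'''(0)=E''''(0)=0$. Taylor's theorem gives $E=O(|s|^5)$, uniformly because $E$ is smooth in $(\gamma,s)$.

Finally, $g$ is decreasing because $g_3,g_4>0$. The function
$$e^{\alpha s}h'(s)=-\gamma h_2e^{(\alpha-\gamma)s}-\alpha h_3+\beta h_4e^{-(\beta-\alpha)s}$$
is decreasing and vanishes at $0$. So $h'<0$ on $(0,\infty)$. □

## 4 Solving the smaller cases

If $p_{\rm opt}\le2^{-k}$, every string is a correct answer to PCS. We therefore assume $p_{\rm opt}>2^{-k}$. By Property 1, a consensus string then has length at most $(n+1)^22^k$.

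If $A$ is nonnegative and $\|A\|\le1$, then $A^x$ can be computed to $j$ bits in time polynomial in $j$, $\log x$ and the size of $A$. It suffices to square repeatedly and round down to $O(j+\log(nx))$ bits. So probabilities of compressed strings can be approximated to any requested precision.

### 4.1 One letter

**Proposition 2.** *For each fixed $n$, PCS for $n$-state PFA over one letter can be solved in polynomial time.*

This follows from the next lemma, with $L=(n+1)^22^k$.

**Lemma 3.** *Fix $n$. Let $A$ be a nonnegative rational $n\times n$ matrix with $\|A\|\le1$. Let $\xi$ be a nonnegative rational row vector of sum at most 1, and $\chi$ a rational column vector with entries in $[0,1]$. An integer $x\in[0,L]$ maximising $\xi A^x\chi$ to within $2^{-k}$ can be found in time polynomial in $k$, $\log L$ and the size of the data.*

*Proof.* Let $\Lambda_r$ be the set of eigenvalues of $r\times r$ stochastic matrices, for $r\ge2$. We use three classical facts [Dmitriev and Dynkin, 1946, Karpelevič, 1951]:

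- $\Lambda_r$ is a compact subset of the unit disc;
- it meets the unit circle only at roots of unity of order at most $r$;
- every $\zeta\in\Lambda_r\setminus\{1\}$ satisfies $|\arg(1-\zeta)|\le\pi/2-\pi/r$.

Adding an absorbing state shows that the eigenvalues of $A$ lie in $\Lambda_{n+1}$. We treat each residue of $x$ modulo $(n+1)!$ separately, and so replace $A$ by $A^{(n+1)!}$. The eigenvalues now lie in $\{\zeta^{(n+1)!}:\zeta\in\Lambda_{n+1}\}$. This is a compact subset of $\Lambda_{n+1}$ that meets the circle only at 1. Using the third fact near 1 and compactness elsewhere, it lies in the convex set
$$\mathcal K=\{\zeta:|1-\zeta|\le\Gamma(1-|\zeta|)\}$$
for some $\Gamma\ge1$ that depends only on $n$.

Let $f$ be a polynomial. Write $f(A)$ by Newton interpolation at the eigenvalues of $A$. A divided difference of order $i$ is at most $\max_{\mathcal K}|f^{(i)}|/i!$, and each factor $A-\zeta I$ has norm at most 2. Hence
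$$\|f(A)\|\le e^2\max_{i<n}\max_{\mathcal K}|f^{(i)}| .$$
Take $f(\zeta)=\zeta^x(\zeta-1)^j$ with $2n\le j\le x$. On $\mathcal K$, for $i<n$,
$$|f^{(i)}(\zeta)|\le(2x)^n\,\Gamma^j\,|\zeta|^{x-n}(1-|\zeta|)^{j-n}\le(2x)^n\,\Gamma^j\,(2j/x)^{j-n}.$$
Therefore
$$\|A^x(A-I)^j\|\le e^2(2x^2)^n(2\Gamma j/x)^j .$$

For an integer $d$ with $0\le d\le x/(12\Gamma)$, expand
$$\xi A^{x+d}\chi=\sum_{j\le d}\binom dj\,\xi A^x(A-I)^j\chi .$$
As $\binom dj\le(ed/j)^j$, the term of index $j\ge2n$ has absolute value at most $e^2(2x^2)^n2^{-j}$. Truncate the sum at $J=O(k+\log L)$, and compute the coefficients to $O(k+J\log L)$ bits. We obtain a rational polynomial in $d$ that approximates $\xi A^{x+d}\chi$ to within $2^{-k-3}$ on the whole range of $d$.

Its maximum over the integers of that range is found by isolating the real roots of its derivative. Apart from a constant number of small integers, $O(\log L)$ such ranges cover $[0,L]$. We return the best candidate. □

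### 4.2 Two states

**Proposition 3.** *PCS for two-state PFA can be solved in polynomial time, even when the alphabet is part of the input.*

A *pattern* is an expression
$$u_0\,v_1^{x_1}\,u_1\,v_2^{x_2}\,u_2\,v_3^{x_3}\,u_3,\qquad |u_i|\le3,\quad|v_i|=2,$$
whose exponents are unspecified. There are $|\Sigma|^{O(1)}$ patterns. Choose $R=O(k)$ with $30\cdot0.9^R\le2^{-k-1}$.

> **Algorithm 1.** For each pattern, each choice of one free exponent, and all values in $\{0,\dots,R\}$ of the other two exponents, optimise the free exponent over $[0,9\cdot2^k]$ by Lemma 3, to within $2^{-k-2}$. Evaluate every resulting string to within $2^{-k-3}$ and return the best.

**Analysis.** The running time is polynomial. For correctness, let $w$ be a consensus string and $p=p_{\rm opt}$. Call a string $v$ *heavy* if $\|M_v\|>1/2$.

**Fact 1.** *Every heavy string has the form $uv^xu'$ with $|v|=2$ and $|u|,|u'|\le1$.*

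For a given state, the corresponding row sums of the $M_v$, over all $v$ of one length, total at most 1. So there are at most two heavy strings of each length. Factors of heavy strings are heavy. A heavy string therefore has at most two distinct letters and at most two distinct factors of length 2. It is thus alternating, or of the form $c^r$, $c^rd$ or $dc^r$.

**Fact 2.** *The string $w$ fits a pattern.*

Suppose $w=u\,y_1y_2y_3\,u'$ with no $y_i$ heavy. Let $q_0,\dots,q_3$ be the states of a path at the boundaries of the $y_i$.

Paths with $q_0=q_3$ contribute at most $\frac18Pr(uu')$. Every other path has an index $i$ with $q_{i-1}=q_0$ and $q_i=q_3$. For a given $i$, the two other blocks contribute diagonal entries whose product is at most $\frac14$. These paths thus contribute at most $\frac14Pr(uy_iu')$. Altogether $p\le\frac18p+\frac34p$, which is false.

So we can remove a shortest non-heavy prefix from $w$ at most twice in succession. Hence $w$ consists of at most three heavy strings, possibly empty, separated by single letters. Now apply Fact 1.

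**Fact 3.** *Call a string $v$ of length 2 slow if both eigenvalues of $M_v$ have modulus at least $0.9$. At most one string is slow. It is a square $aa$, and then $\|M_c\|\le0.1$ for every letter $c\ne a$.*

The absolute determinant of a nonnegative $2\times2$ matrix is at most the product of its row sums. For distinct letters $c,d$ this gives $|\det M_{cd}|\le1/16$, so $cd$ is not slow. If $aa$ is slow, then $|\det M_a|\ge0.9$, so both row sums of $M_a$ are at least $0.9$.

**Fact 4.** *If $aa$ is slow, then $w$ has no factor $aa\,z\,aa$ in which $z$ contains a letter other than $a$.*

Suppose $w=u\,aa\,z\,aa\,u'$, and put
$$\xi=SM_u,\qquad\chi=M_{u'}F,\qquad A=M_{aa},\qquad C=AM_zA,\qquad Y=I-A,\qquad t=\operatorname{tr}Y .$$
Then $\xi C\chi=p$ and $\|C\|\le0.1$. Nonnegative $2\times2$ matrices have real eigenvalues, so those of $A=M_a^2$ lie in $[0.9,1]$. Hence $t\le0.2$ and $0\le\det Y\le t^2/4\le t/20$. Since $C\ne0$, some row sum of $M_a$ is below 1. So $\det A<1$ and $t>0$.

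We need three estimates.

First, the numbers $f_j=\xi A^jM_zA\chi$ are probabilities of strings, so they lie in $[0,p]$, and $f_1=p$. By Cayley–Hamilton,
$$f_2=(\operatorname{tr}A)f_1-(\det A)f_0\ge(1-\det Y)\,p .$$
Thus $\xi YC\chi=f_1-f_2\le tp/20$. Symmetrically, $\xi CY\chi\le tp/20$.

Second, let $b_j=\xi A^j\chi\in[0,p]$ and $d_j=b_{j+1}-b_j$. Cayley–Hamilton for $Y$ gives $d_{j+1}-d_j=-td_j-(\det Y)b_j$. Summing, we get
$$d_j\ge d_0-tp-jt^2p/4\ge d_0-\tfrac54tp\qquad\text{for }j\le1/t .$$
The first $\lceil1/t\rceil$ of the $d_j$ sum to at most $p$. Hence $-\xi Y\chi=d_0\le\frac94tp$.

Third, let $r=t\operatorname{tr}C-\operatorname{tr}(YC)$. Expanding,
$$r=Y_{11}C_{22}+Y_{22}C_{11}+A_{12}C_{21}+A_{21}C_{12}.$$
As $A_{12}\le Y_{11}$ and $A_{21}\le Y_{22}$, we have $0\le r\le t/10$.

Now use the identity $tC=YC+CY-(\operatorname{tr}C)Y+rI$, which holds for all $2\times2$ matrices. Multiply by $\xi$ on the left and $\chi$ on the right, and use $0\le\operatorname{tr}C\le\frac15$ and $\xi\chi\le p$. This gives
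$$tp\le\Big(\frac1{10}+\frac15\cdot\frac94+\frac1{10}\Big)tp<tp,$$
a contradiction.

**Fact 5.** *If $v$ is not slow, then $Pr(uv^Ru')\ge Pr(uv^xu')-10\cdot0.9^R$ for all $u,u'$ and all $x\ge R$.*

Let $\mu_1\ge|\mu_2|$ be the eigenvalues of $M_v$, so that $\mu_1\le1$ and $|\mu_2|<0.9$. The numbers $f_x=Pr(uv^xu')$ satisfy $f_{x+1}-\mu_1f_x=\mu_2^x(f_1-\mu_1f_0)$. Hence $f_{x+1}\le f_x+0.9^x$, and we sum over $x\geq R$.

We can now conclude. Write $w$ in a pattern by Fact 2. If two slow powers have positive exponents, Fact 4 shows that only the letter $a$ occurs between them. We can then move one exponent onto the other without changing $w$. So we may assume that at most one slow power has a positive exponent.

By Fact 5, capping the remaining exponents at $R$ loses at most $2^{-k-1}$. The resulting string belongs to a family that Algorithm 1 optimises. The optimisation loses at most $2^{-k-2}$, and the final comparison at most $2^{-k-2}$. The total loss is at most $2^{-k}$. □

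## 5 Conclusion

Unless P = NP, the pseudo-polynomial algorithm of de la Higuera and Oncina cannot be replaced by a polynomial one, even for four states, two letters and no cycles other than self-loops. On these automata it is already hard to tell whether the Viterbi string is optimal. The hard instances have exponentially small $p_{\rm opt}$, as they must, given that algorithm.

For PCS, and unless P = NP, two letters is the smallest alphabet on which a fixed number of states is hard, and the smallest hard number of states is three or four. We have not determined which. Our algorithms work at any requested precision, but we do not claim that they resolve exact ties in polynomial time. There also remains a gap, for four states, between the bound of Corollary 2 and the known upper bound, which is polynomial in $1/p_{\rm opt}$.
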